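\documentclass[aps,pra,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\s}{\bm{s}}
\newcommand{\strue}{\bm{s}^{\mathrm{true}}}
\newcommand{\sref}{\bm{s}^{\mathrm{ref}}}
\newcommand{\sest}{\bm{s}^{\mathrm{est}}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Nval}{N_{\mathrm{val}}}
\newcommand{\Nest}{N_{\mathrm{est}}}
\newcommand{\ngate}{n_{\mathrm{g}}}

\begin{document}

\title{Minimax Cost of Validating Long Quantum Circuits by Self-Consistent Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A model of quantum gates is useful for accuracy validation only if it predicts the long circuits in which the gates are used.
We determine how many experimental runs such a guarantee costs.
Let $q$ bound the dimension, the number of gates, and the condition number of an informationally complete set of quantum operations.
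We prove that validating a model on all circuits of length at most $L$, and estimating such a model, both have minimax cost $L^{(2+o(1))/\log_2\log_q L}$ whenever $q\ge(\ln L)^7$ and $\log_q L\to\infty$.
The previous general bound was quadratic in $L$.
First, we attain this cost with a regularized, physically constrained estimator, for arbitrary Markovian noise.
Second, we prove the matching lower bound for all adaptive protocols, using gates that are nearly unitary.
Finally, for systems of fixed size, we show that a logarithmic number of runs does not suffice in general, and that nonadaptive estimation needs nearly $L^2$ runs already on two qubits.
\end{abstract}

\maketitle

\section{Introduction}

As quantum gates become more accurate, they are used in longer circuits, and smaller errors become relevant.
A reliable characterization must therefore say something about every circuit of the intended length $L$.
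There are exponentially many such circuits, and an error that is invisible in most of them can dominate a few.
The subject of this paper is the number of experimental runs needed to exclude this possibility.

Self-consistent quantum tomography \cite{Merkel,BK} treats the state preparation, the measurement, and the gates as unknown.
Sugiyama, Imori, and Tanaka \cite{SIT} proposed a regularized self-consistent (RSC) estimator for the accuracy validation step.
They proved that an informationally complete schedule determines the operations up to gauge, and that their physical estimates converge to the true gauge-equivalence class.
Their validation argument then replaces the true output distribution of a circuit by the predicted one.
This replacement is justified in the limit of infinite data, and its cost as a function of circuit length was not analyzed.

Huang, Flammia, and Preskill \cite{HFP} proved that $\tilde O(L^2)$ runs of short sequences predict all circuits of length $L$ under informational completeness.
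Without that assumption, they proved an exponential lower bound by hiding a maze in the device.
Long sequences promise a much lower cost than $L^2$.
Robust phase estimation \cite{KLY} and long-sequence gate-set tomography (GST) \cite{GST,Ostrove} amplify errors by repeating short sequences at logarithmically spaced depths.
The theory of such amplification concerns special parameters, or is first order in the deviation from a target \cite{GST,RLT,FOGI,Miller}.
Certification tests are known for particular gate sets \cite{vanDam,Miklin}.
These results leave open whether a number of runs polynomial in the size of the gate set and logarithmic in $L$ can validate all circuits.

\begin{table}[b]
\centering
\begin{tabular}{|l||c|c|}
\hline
 & Number of runs & Source\\
\hline\hline
Short sequences & $\tilde O(L^2)$ & Ref.~\cite{HFP}\\
\hline
Nonadaptive estimation, two qubits & $\Omega(L^2/\ln^2L)$ & Theorem~\ref{thm:fixed}\\
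\hline
Validation, adaptive or not & $L^{(2+o(1))/\log_2\log_qL}$ & Theorems~\ref{thm:main} and \ref{thm:upper}\\
\hline
Adaptive estimation & $L^{(2+o(1))/\log_2\log_qL}$ & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\caption{Cost of a guarantee on all circuits of length at most $L$, at constant precision. The last two rows are both upper and lower bounds, in the range of Theorem~\ref{thm:main}.}
\label{table}
\end{table}

Here we show that it cannot, and we find the true cost, including the leading constant in its exponent (Table~\ref{table}).
The upper bound rests on an approximation of long products of gates by polynomials of low degree.
The lower bound rests on a noise process that acts as a leaky binary counter.
In Sec.~\ref{sec:setting}, we fix the setting.
In Sec.~\ref{sec:results}, we state the theorems and explain the ideas behind them.
Sec.~\ref{sec:discussion} discusses their use and limitations, and Sec.~\ref{sec:conclusion} concludes.
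The proofs are in Appendices~\ref{app:main}--\ref{app:fixed}.

\section{Setting and Notation}\label{sec:setting}

We consider a system of known dimension $d$, and put $D=d^2$.
A set of quantum operations $\s$ consists of a state $\rho$, a POVM $\{\Pi_x\}_{x\in\mathcal X}$, and trace-preserving completely positive maps $\mathcal G_1,\dots,\mathcal G_{\ngate}$.
The collection of all such sets is the physical region $\mathcal S$.
A word $w$ is a finite sequence of gate indices, applied from left to right, and $\mathcal G_w$ is the composed map.
One \emph{run} of $w$ returns one outcome with distribution $p^w_x(\s)=\Tr[\Pi_x\mathcal G_w(\rho)]$.
A protocol may be randomized and may use words of any length.
It is \emph{adaptive} if the words can depend on earlier outcomes.

A schedule $\Id$ is a finite set of words.
We use the gauge-invariant errors
\begin{equation}
\Err_{\Id}(\s,\s')=\max_{w\in\Id}\|\bm p^w(\s)-\bm p^w(\s')\|_1,\qquad
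\Err_L(\s,\s')=\max_{|w|\le L}\|\bm p^w(\s)-\bm p^w(\s')\|_1 .
\end{equation}

We assume informational completeness as in Ref.~\cite{SIT}, in a quantitative form.
The experimenter is given fiducial words $u_1,\dots,u_D$ and $v_1,\dots,v_D$, and outcomes $x_1,\dots,x_D$.
Define
\begin{equation}
H_w(\s)_{ab}=p^{u_bwv_a}_{x_a}(\s),\qquad H=H_\emptyset,\qquad
\mathcal S_\kappa=\{\s\in\mathcal S:\|H(\s)^{-1}\|_{\infty\to1}\le\kappa\}.
\end{equation}
The matrix $H$ is invertible exactly when the fiducial states and the fiducial effects are both bases.
The only assumption on the true set is $\strue\in\mathcal S_\kappa$.
We say that the setting has \emph{size at most $q$}, where $q\ge2$, if $d$, $\ngate$, $|\mathcal X|$, $\kappa$, and the lengths of the fiducial words are all at most $q$.

We study two tasks, each with success probability at least $2/3$.
\begin{itemize}
\item \emph{Validation.} Given a model $\sref\in\mathcal S_\kappa$, accept if $\strue$ is gauge equivalent to $\sref$, and reject if $\Err_L(\strue,\sref)>1/5$.
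\item \emph{Estimation.} Return $\sest\in\mathcal S$ with $\Err_L(\sest,\strue)\le1/10$.
\end{itemize}
Let $\Nval(q,L)$ and $\Nest(q,L)$ be the least numbers of runs that suffice for every instance of size at most $q$.
An estimate can be compared with $\sref$, so $\Nval\le\Nest$.

\section{Theoretical Results}\label{sec:results}

Sec.~\ref{sub:main} gives the minimax cost.
It follows from the finite-sample upper and lower bounds in Secs.~\ref{sub:upper} and \ref{sub:lower}.
Sec.~\ref{sub:fixed} treats systems of fixed size.

\subsection{Minimax cost}\label{sub:main}

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is $z_0$ such that, if $q\ge(\ln L)^7$ and $z:=\log_qL\ge z_0$, then
\begin{equation}
L^{(2-\epsilon)/\log_2z}\le\Nval(q,L)\le\Nest(q,L)\le L^{(2+\epsilon)/\log_2z}.
\end{equation}
The lower bound holds even if every gate is promised to be within diamond distance $2/q$ of a known unitary.
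\end{theorem}

The proof is in Appendix~\ref{app:main}.
For $q=(\ln L)^7$, for example, the cost is $4^{(1+o(1))\ln L/\ln\ln L}$.
This is smaller than every power of $L$ and larger than every power of $q\ln L$.
The theorem can also be read as a trade-off between size and length.

\begin{corollary}\label{cor:tradeoff}
Let $\alpha(a)$ be the infimum of the $\alpha$ for which $\Nest(q,L)=O(q^aL^\alpha)$, uniformly in $q$ and $L$.
Then $\alpha(a)=(2+o(1))/\log_2a$ as $a\to\infty$.
The same holds for $\Nval$.
\end{corollary}

Thus every positive exponent of $L$ is attainable at a cost polynomial in $q$.
To halve the exponent of $L$, one must essentially square the exponent of $q$.

\subsection{Schedules and estimator}\label{sub:upper}

Suppose that each word in $\Id$ is run $N$ times, with empirical distribution $\bm f^w$.
The RSC estimator of Ref.~\cite{SIT}, with regularization parameter $1/N$, is
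\begin{equation}\label{eq:rsc}
\sest\in\mathop{\mathrm{argmin}}_{\s\in\mathcal S}\Big\{\frac1{2|\Id|}\sum_{w\in\Id}\|\bm p^w(\s)-\bm f^w\|_2^2+\frac1N\mathrm R(\s,\s^{\mathrm{target}})\Big\}.
\end{equation}
Here $\mathrm R$ is their weighted squared distance to a physical target.
We use only that $0\le\mathrm R\le1+d/2+2\ngate\le3q$.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property.
Consider a setting of size at most $q$, integers $t\ge1$ and $L\ge2$, and $\epsilon,\beta\in(0,1)$.
Put $Q=q^{2^t}\log_2(2L)$.
\begin{enumerate}
\item For every $\sref\in\mathcal S_\kappa$ there is a schedule $\Id$ of at most $Q^C$ words such that every $\s\in\mathcal S$ satisfies
\begin{equation}\label{eq:robust}
\Err_{\Id}(\s,\sref)\le Q^{-C}\min\{\epsilon,L^{-1/t}\}\ \Longrightarrow\ \Err_L(\s,\sref)\le\epsilon .
\end{equation}
\item On a schedule that is enlarged adaptively $\lceil\log_2L\rceil$ times, the RSC estimator satisfies $\Err_L(\sest,\strue)\le\epsilon$ with probability at least $1-\beta$. The total number of runs is at most
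\begin{equation}
Q^C\big(L^{2/t}+\epsilon^{-2}\big)\ln(2/\beta).
\end{equation}
\end{enumerate}
All words used have length at most $L+2q$.
\end{theorem}

Part 1 is a quantitative version of the gauge-equivalence theorem of Ref.~\cite{SIT}.
It gives a nonadaptive validation test with a cost of the same form as in part 2.
The proof is in Appendix~\ref{app:upper} and has two steps.
\begin{itemize}
\item A product of $L$ gates is a polynomial of degree $L$ in the gates.
Suppose that all products are within $\delta$ of a reference, where $\delta$ is slightly below $L^{-1/t}$.
We show that degree $2^t$ then reproduces every product with an error of about $\delta^2$.
\item Polynomials of degree $2^t$ form a space of dimension $q^{O(2^t)}$.
Measuring a suitable basis of words therefore controls all words.
We apply this repeatedly, doubling the length each time.
\end{itemize}

\subsection{Errors hidden from almost all sequences}\label{sub:lower}

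\begin{theorem}\label{thm:lower}
Let $t\ge1$, $n\ge8$, and $k\ge4096$ be integers, and let $0<\eta\le1/4$.
There is a setting with $d=2^t+1$, $\ngate=k+d^2$, $|\mathcal X|=2$, $\kappa=16d^6$, and fiducial words of length one, together with a model $\sref$, for which validation at any length $L\ge(2n)^{t+2}$ requires at least
\begin{equation}\label{eq:lower}
\frac{\eta^3}{72}\min\Big\{\frac{n^2}{4^t},\Big(\frac k{4096}\Big)^{2^t}\Big\}
\end{equation}
runs.
This holds even if every gate is promised to be within diamond distance $\max\{2\eta,4/n\}$ of a known unitary.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
The basis states are read as the values of a binary counter.
Each of the $2^t$ possible increments is a rare fault of one unknown gate.
Known noise erases the bits, with lifetimes that grow geometrically from bit to bit.
A word built from all $2^t$ faulty gates drives the counter to its top value within $(2n)^{t+2}$ steps.
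A word chosen without knowing them typically gives a signal of at most about $2^t/n$.
The experimenter must either resolve this signal or guess the faulty gates, and these options give the two terms of Eq.~(\ref{eq:lower}).

\subsection{Systems of fixed size}\label{sub:fixed}

\begin{theorem}\label{thm:fixed}
The following hold as $L\to\infty$.
\begin{enumerate}
\item There is a fixed setting with $d=4$ in which nonadaptive estimation requires $\Omega(L^2/\ln^2L)$ runs.
\item For every integer $m\ge1$ there is $q$ such that $\Nval(q,L)=\Omega\big((\ln L/\ln\ln L)^m\big)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:fixed}.
By part 1, the bound of Ref.~\cite{HFP} is optimal up to logarithms among nonadaptive protocols, however long their sequences are.
Adaptivity is therefore essential for estimation.
By part 2, a logarithmic cost is impossible even if its prefactor may depend arbitrarily on $q$.

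\section{Discussion}\label{sec:discussion}

\subsection{Use in accuracy validation step}

The triangle inequality gives
$|\Err_L(\strue,\s^{\mathrm{target}})-\Err_L(\sest,\s^{\mathrm{target}})|\le\Err_L(\sest,\strue)$.
Theorem~\ref{thm:upper} thus bounds the error of the replacement made in Ref.~\cite{SIT}, for all circuits at once and with an amount of data fixed in advance.
The estimate is physical, so its total error can in turn be bounded by the errors of its components.

The lower bounds are worst-case statements, and the model $\sref$ in them contains dissipation.
They do not contradict Heisenberg scaling for coherent parameters of a fixed unitary target.
They show that high gate accuracy alone does not make validation of a noise model cheap.

\subsection{Many-qubit devices}

The polynomial approximation behind Theorem~\ref{thm:upper} does not depend on the dimension.
If arbitrary preparations and measurements can be trusted, only the number of parameters matters.

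\begin{corollary}\label{cor:free}
Let the gates act on any finite-dimensional system and depend affinely on $q$ real parameters.
Fix reference values of the parameters.
For integers $t\ge1$ and $L\ge2$, put $K=(q+1)^{2^t}$ and $h=\lceil(\log_2L)/t\rceil$.
There are at most $K(1+\lceil\log_2L\rceil)$ experiments with the following property.
Each consists of an input state with an ancilla, a word of length at most $L$, and an observable of norm at most one.
If all their expectation values are within $\tau\le(1024hK^22^h)^{-1}$ of the reference, then every circuit of length at most $L$ is within $2K\tau$ of the reference in diamond norm.
\end{corollary}

The proof is in Appendix~\ref{app:upper}.
For a processor whose noisy gates each act on a bounded number of qubits, $q$ is proportional to the number of distinct gates.

\subsection{Implementation costs}

Our bounds count runs.
The schedules are found by a search over all words, and Eq.~(\ref{eq:rsc}) is a nonconvex problem.
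We make no claim of computational efficiency, and the constants are not optimized.
Theorem~\ref{thm:main} also does not determine the cost for $q<(\ln L)^7$, although Theorems~\ref{thm:upper}--\ref{thm:fixed} still give bounds there.

\section{Conclusion}\label{sec:conclusion}

We considered the number of runs needed to guarantee that a self-consistent model predicts all circuits up to a given length.
We determined its exponent, jointly in the length and in the size of the gate set, and found that validation and estimation have the same exponent.
A fixed schedule attains it for validation, and the RSC estimator on an adaptive schedule attains it for estimation.
No protocol can be both polynomial in the size and polylogarithmic in the length, even for nearly unitary gates.

\appendix

\section{Proof of Theorem 1}\label{app:main}

We deduce the theorem from Theorems~\ref{thm:upper} and \ref{thm:lower}.
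As $z\to\infty$, both $L$ and $q$ tend to infinity, and $q\ge z^7$.

For the upper bound, take $t=\lfloor\log_2z-2\log_2\log_2z\rfloor$.
Then $Q\le q^{2^t+1}$, and
\begin{equation}
\log_q\Nest\le C(2^t+1)+\frac{2z}t+O(1)=(2+o(1))\frac z{\log_2z}.
\end{equation}

For the lower bound, take $t=\lceil\log_2z\rceil$, $k=\lfloor q/2\rfloor$, $n=\lfloor L^{1/(t+2)}/2\rfloor$, and $\eta=1/q$.
Since $d\le2z+1$, the setting has size at most $q$ for large $z$.
For large $z$ we also have $n\ge2q$, $(k/4096)^{2^t}\ge q^{z/2}$, and $n^2/4^t\ge q^{2z/(t+2)-1}$.
Hence $\log_q\Nval\ge2z/(t+2)-O(1)$.
Since $L=q^z$, the theorem follows. $\square$

\medskip\noindent\textbf{Proof} (Corollary~\ref{cor:tradeoff}):
Theorem~\ref{thm:upper} with $t=\lfloor\log_2(a/C)\rfloor$ gives $\alpha(a)\le2/t$.
Conversely, fix $z=\lceil a\log_2^2a\rceil$, put $L=q^z$, and let $q\to\infty$.
Theorem~\ref{thm:main} gives $a+\alpha(a)z\ge(2-o(1))z/\log_2z$, which is the claimed lower bound. $\square$

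\section{Proof of Theorem 2}\label{app:upper}

\subsection{Polynomial approximation of long products}

Consider a finite-dimensional real algebra with a submultiplicative norm and $\|1\|=1$.
For a tuple $A=(A_1,\dots,A_{\ngate})$ of its elements, let $A_w$ be the product along $w$.

\begin{lemma}\label{lem:poly}
Fix a tuple $\hat A$ with all $\|\hat A_g\|\le1$, and positive integers $h,t,\ell$ with $\ell\le2^{ht}$.
For every word $w$ with $|w|\le\ell$ there is an algebra-valued polynomial $P_w$, of degree at most $2^t$ in the coordinates of $A$, such that
\begin{equation}\label{eq:promise}
\max_{|v|\le\ell}\|A_v-\hat A_v\|\le\delta\le\frac1{48h2^h}
\end{equation}
implies $\|A_w-P_w(A)\|\le16h\delta^2$.
\end{lemma}

The binary recursion with inverse-square weights used below is similar to error reduction for branching programs \cite{CL}.
Here we add a periodic regrouping of the terms, which is made possible by Eq.~(\ref{eq:promise}).

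\medskip\noindent\textbf{Proof} (Lemma~\ref{lem:poly}):
Put $c=1/(4h)$, $\theta=8h\delta$, and $\Lambda_j=(2+7c)^j$.
Then $\delta=c\theta/2$.
For $0\le j\le h$ we have $\Lambda_j\le3\cdot2^h$, and so $\Lambda_j\theta\le1/2$.

Pad $w$ with empty letters to length $2^{ht}$, and halve it repeatedly to obtain a binary tree.
For the word $v$ at a node of height $ih+j$, with $0\le j\le h$, we construct a finite polynomial identity
\begin{equation}\label{eq:expansion}
A_v-\hat A_v=\sum_{m\ge1}F_m(A),\qquad \deg F_m\le m2^i,
\end{equation}
such that Eq.~(\ref{eq:promise}) implies
\begin{equation}\label{eq:invariant}
\|F_m(A)\|\le\frac c{m^2}\,\theta^m\Lambda_j^{\lfloor m/2\rfloor}.
\end{equation}
It suffices to verify Eq.~(\ref{eq:invariant}) for $m\ge2$.
Indeed, for such $m$ we have $\theta^m\Lambda_j^{\lfloor m/2\rfloor}=\theta^{\lceil m/2\rceil}(\Lambda_j\theta)^{\lfloor m/2\rfloor}\le\theta/2$.
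Eqs.~(\ref{eq:promise}) and (\ref{eq:expansion}) then give $\|F_1\|\le\delta+c\theta/2=c\theta$.

At a leaf, take $F_1=A_v-\hat A_v$ and no other terms.
Next, suppose that $A_v=A_{v'}A_{v''}$, where the children have expansions $F'_m$ and $F''_m$ with indices $(i,j)$ and $j<h$.
Define
\begin{equation}
F_m=F'_m\hat A_{v''}+\hat A_{v'}F''_m+\sum_{l=1}^{m-1}F'_lF''_{m-l}.
\end{equation}
This satisfies Eq.~(\ref{eq:expansion}).
We have $\lfloor l/2\rfloor+\lfloor(m-l)/2\rfloor\le\lfloor m/2\rfloor$ and
\begin{equation}
\sum_{l=1}^{m-1}\frac1{l^2(m-l)^2}\le\frac2{m^2}\sum_{l=1}^{m-1}\Big(\frac1{l^2}+\frac1{(m-l)^2}\Big)\le\frac7{m^2}.
\end{equation}
Thus $\|F_m\|$ is at most $2+7c$ times the right side of Eq.~(\ref{eq:invariant}).
For $m\ge2$, this proves Eq.~(\ref{eq:invariant}) with indices $(i,j+1)$.

When $j$ reaches $h$, replace $F_m$ by $F_{2m-1}+F_{2m}$ for all $m$.
The new term has degree at most $m2^{i+1}$.
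For $m\ge2$, its norm is at most
\begin{equation}
c\theta^m\Big(\frac{(\Lambda_h\theta)^{m-1}}{(2m-1)^2}+\frac{(\Lambda_h\theta)^m}{(2m)^2}\Big)\le\frac c{m^2}\theta^m .
\end{equation}
This is an expansion with indices $(i+1,0)$.

At the root we reach the indices $(t,0)$, and we set $P_w=\hat A_w+F_1$.
The construction does not depend on $\delta$.
The error is at most $\sum_{m\ge2}c\theta^m/m^2\le c\theta^2=16h\delta^2$. $\square$

\subsection{Gauge-invariant coordinates}

We use the linear-inversion coordinates of GST \cite{BK,GST}.
Put
\begin{equation}
A_w(\s)=H_w(\s)H(\s)^{-1},\qquad \Delta_\ell(\s,\s')=\max_{|w|\le\ell}\|A_w(\s)-A_w(\s')\|,
\end{equation}
with the $\infty\to\infty$ norm.
Let $\Id(w)=\{u_bwv_a\}_{a,b}$.
Let $\Id_0$ consist of all the words $u_b$ and $v_a$, together with $\Id(w)$ for all $|w|\le1$.

\begin{lemma}\label{lem:coords}
Let $\lambda\ge1$ and $\s,\s'\in\mathcal S_\lambda$.
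Then $A_w$ is the product of the matrices $A_g$ along $w$, $\|A_w\|\le\lambda$, and $\Delta_{2\ell}\le2\lambda\Delta_\ell$.
If $\Err_{\Id_0}(\s,\s')\le\tau$, then
\begin{equation}\label{eq:predict}
\Err_\ell(\s,\s')\le3\lambda^2\tau+\lambda\Delta_\ell(\s,\s').
\end{equation}
If in addition $\Err_{\Id(w)}(\s,\s')\le\tau$, then $\|A_w(\s)-A_w(\s')\|\le2\lambda^2\tau$.
\end{lemma}

\noindent\textbf{Proof} (Lemma~\ref{lem:coords}):
Write $H_w=M\mathcal G_wS$, where the columns of $S$ are the fiducial states and the rows of $M$ are the fiducial effects.
Both are invertible, so $A_w=M\mathcal G_wM^{-1}$ is multiplicative.
The entries of $H_w$ are probabilities, so $\|H_w\|_{1\to\infty}\le1$ and $\|A_w\|\le\lambda$.
Splitting a word in two gives the doubling bound.
The last assertion follows from $\|H^{-1}-H'^{-1}\|_{\infty\to1}\le\lambda^2\tau$.

Let $E$ be the matrix with columns $\bm p^{u_b}$, and let $y_a=p^{v_a}_{x_a}$.
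Then $\bm p^w=EH^{-1}A_wy$, with $\|E\|_{1\to1}=1$, $\|y\|_\infty\le1$, and $\|A_wy\|_\infty\le1$.
Replace the four factors by their primed versions from left to right.
The changes are at most $\lambda\tau$, $\lambda^2\tau$, $\lambda\Delta_\ell$, and $\lambda^2\tau$, which gives Eq.~(\ref{eq:predict}). $\square$

\subsection{Construction of the schedule}

Every compact subset of a real vector space of dimension $K$ contains at most $K$ elements of which every member is a linear combination with coefficients in $[-1,1]$.
To see this, choose from the subset a basis of its span with the largest absolute determinant, and apply Cramer's rule.
Such a basis is called a barycentric spanner \cite{AK}.

Set $\lambda=2q$, $h=\lceil(\log_2L)/t\rceil$, $K=D^2(\ngate D^2+1)^{2^t}$, and
\begin{equation}\label{eq:params}
\mu=\min\Big\{\frac\epsilon{2\lambda},\ \frac1{192\lambda^2h2^h},\ \frac1{2048hK\lambda^5}\Big\},\qquad \tau=\frac\mu{4K\lambda^2}.
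\end{equation}

Let $\hat\s\in\mathcal S_\lambda$ and $\ell\le L$.
The matrices $A_g(\hat\s)$ are contractions for the vector norm $\sup_w\|A_w(\hat\s)y\|_\infty$.
The associated operator norm is within a factor $\lambda$ of the $\infty\to\infty$ norm.
Lemma~\ref{lem:poly} therefore gives polynomials $P_w$, for $|w|\le\ell$, such that
\begin{equation}\label{eq:taylor}
\Delta_\ell(\s,\hat\s)\le\delta\le\frac1{48\lambda h2^h}\ \Longrightarrow\ \|A_w(\s)-P_w(A(\s))\|\le16h\lambda^3\delta^2 .
\end{equation}
They lie in a space of dimension at most $K$.
Choose a barycentric spanner $\{P_v\}_{v\in W}$ among them, and put $\Id(\hat\s,\ell)=\bigcup_{v\in W}\Id(v)$.

\begin{lemma}\label{lem:schedule}
Let $\s^*\in\mathcal S_\kappa$, $J=\lceil\log_2L\rceil$, and $\ell_j=\min\{2^j,L\}$.
Suppose that $\Id_{j+1}=\Id_j\cup\Id(\hat\s_j,\ell_{j+1})$ for $0\le j<J$, where
\begin{equation}
\hat\s_j\in\mathcal V_j:=\{\s\in\mathcal S:\Err_{\Id_j}(\s,\s^*)\le\tau\}.
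\end{equation}
Then $\Err_L(\s,\s^*)\le\epsilon$ for every $\s\in\mathcal V_J$.
\end{lemma}

\noindent\textbf{Proof} (Lemma~\ref{lem:schedule}):
Since $q\tau\le1/2$, the Neumann series gives $\mathcal V_0\subset\mathcal S_\lambda$.
We show by induction that $\Delta_{\ell_j}(\s,\s^*)\le\mu$ for all $\s\in\mathcal V_j$.
The case $j=0$ follows from Lemma~\ref{lem:coords}.

Let $\s\in\mathcal V_{j+1}\subset\mathcal V_j$.
By the induction hypothesis and the doubling bound, both $\s$ and $\s^*$ are within $\delta=4\lambda\mu$ of $\hat\s_j$ in the distance $\Delta_{\ell_{j+1}}$.
Eq.~(\ref{eq:taylor}) applies to both, with error $e=256h\lambda^5\mu^2$.
For $v\in W$, Lemma~\ref{lem:coords} then gives $\|P_v(A(\s))-P_v(A(\s^*))\|\le2\lambda^2\tau+2e$.
Expanding an arbitrary $P_w$ in the spanner, we obtain
\begin{equation}
\Delta_{\ell_{j+1}}(\s,\s^*)\le K(2\lambda^2\tau+2e)+2e\le\frac\mu2+1024hK\lambda^5\mu^2\le\mu .
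\end{equation}
This completes the induction.
Eq.~(\ref{eq:predict}) now gives $\Err_L\le2\lambda\mu\le\epsilon$ on $\mathcal V_J$. $\square$

\medskip\noindent\textbf{Proof} (Theorem~\ref{thm:upper}):
The final schedule has at most $B=2D+D^2(1+\ngate+JK)=Q^{O(1)}$ words.
Since $2^h\le2L^{1/t}$, Eq.~(\ref{eq:params}) gives $1/\tau\le Q^{O(1)}\max\{1/\epsilon,L^{1/t}\}$.
Part 1 is Lemma~\ref{lem:schedule} with $\s^*=\hat\s_j=\sref$.

For part 2, run each word $N$ times when it enters the schedule, and let $\hat\s_j$ be the RSC estimate on $\Id_j$.
The protocol stops if $\hat\s_j\notin\mathcal S_\lambda$.
Given the past, the outcomes of a new word are independent and identically distributed.
By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ every word that is run satisfies
\begin{equation}
\|\bm f^w-\bm p^w(\strue)\|_2^2\le e_N:=\frac qN\ln\frac{2qB}\beta .
\end{equation}
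On this event, the objective in Eq.~(\ref{eq:rsc}) is at most $e_N/2+3q/N\le4e_N$ at $\strue$, and hence also at $\hat\s_j$.
Each squared residual of $\hat\s_j$ is thus at most $8Be_N$, and $\Err_{\Id_j}(\hat\s_j,\strue)\le4\sqrt{qBe_N}$.
This is at most $\tau$ for $N=\lceil16q^2B\tau^{-2}\ln(2qB/\beta)\rceil$.
Lemma~\ref{lem:schedule} applies with $\s^*=\strue$ and $\s=\hat\s_J$.
The total number of runs is at most $BN$. $\square$

\medskip\noindent\textbf{Proof} (Corollary~\ref{cor:free}):
Apply Lemma~\ref{lem:poly} to the algebra of Hermiticity-preserving maps with the diamond norm, with the reference gates $\hat{\mathcal G}_g$ as $\hat A$.
For length $\ell_0=1$, use instead the exact polynomials $P_w=\mathcal G_w$.
For each $\ell_j$, consider the functions $\Tr[O\,((P_w-\hat{\mathcal G}_w)\otimes\mathrm{id})(\omega)]$, where $\omega$ is an input state, $|w|\le\ell_j$, and $\|O\|\le1$.
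They are polynomials in the parameters and form a compact subset of a space of dimension at most $K$.
Take the experiments of a barycentric spanner.

Let $\Delta_\ell$ now be the largest diamond distance from the reference at length at most $\ell$.
Then $\Delta_1\le K\tau$ and $\Delta_{2\ell}\le2\Delta_\ell$.
If $\Delta_{\ell_j}\le2K\tau$, Lemma~\ref{lem:poly} applies at length $\ell_{j+1}$ with $\delta=4K\tau$ and error $e=256hK^2\tau^2$.
Hence $\Delta_{\ell_{j+1}}\le K(\tau+e)+e\le2K\tau$. $\square$

\section{Proof of Theorem 3}\label{app:lower}

\subsection{Fiducial gates}

We first show how to extend any collection of gates, called \emph{working gates}, to an informationally complete set.
Fix $0<\eta\le1/4$.
Let $|\phi_b\rangle$ range over the $d^2$ vectors $|i\rangle$, $(|i\rangle+|j\rangle)/\sqrt2$, and $(|i\rangle+\mathrm i|j\rangle)/\sqrt2$, with $i<j$.
Since $\langle0|\phi_b\rangle$ is real, there is a Hermitian unitary $U_b$ with $U_b|0\rangle=|\phi_b\rangle$.
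Take
\begin{equation}\label{eq:kit}
\rho=|0\rangle\langle0|,\quad \Pi_0=I-\Pi_1=(1-\eta)|0\rangle\langle0|+\frac\eta2I,\quad
\mathcal F_b(X)=(1-\eta)U_bXU_b+\eta\Tr[X]\frac Id .
\end{equation}
Both $u_b$ and $v_b$ are the single gate $\mathcal F_b$, and all $x_a=0$.

Then $H$ is $(1-\eta)^3\Gamma$ plus a nonnegative multiple of the all-ones matrix, where $\Gamma_{ab}=|\langle\phi_a|\phi_b\rangle|^2$.
Let $X=\sum_by_b|\phi_b\rangle\langle\phi_b|$ with $y$ real.
Reading off first the off-diagonal and then the diagonal entries of $X$ gives $|y_b|\le2d\|X\|_2$.
Hence $\Gamma\succeq I/(4d^4)$ and $H\succeq I/(16d^4)$.
The set therefore lies in $\mathcal S_\kappa$ with $\kappa=16d^6$, whatever the working gates are.

\begin{lemma}\label{lem:test}
Let $\sigma$ be a random parameter.
Let $\s^0_\sigma$ and $\s^1_\sigma$ consist of the operations (\ref{eq:kit}) and two choices of working gates.
For a word $v$ in the working gates and a state $\omega$, put $Y=\frac12\|\mathcal G^1_v(\omega)-\mathcal G^0_v(\omega)\|_1$.
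Consider a protocol with $N$ runs, and assume one of the following.
\begin{enumerate}
\item $\s^0_\sigma$ does not depend on $\sigma$, and $\mathbb E_\sigma Y^2\le\zeta^2$ for all $v$ and $\omega$.
\item The protocol is nonadaptive, and $\mathbb E_\sigma\sup_\omega Y^2\le\zeta^2$ for all $v$.
\end{enumerate}
If for every $\sigma$ its records under $\s^0_\sigma$ and $\s^1_\sigma$ have total variation distance at least $1/3$, then $N\ge\eta^3/(18\zeta^2)$.
\end{lemma}

\noindent\textbf{Proof} (Lemma~\ref{lem:test}):
Cut an arbitrary word $w$ at its fiducial gates.
Telescope the difference of the two outputs over the resulting segments, using $\s^0_\sigma$ before the segment and $\s^1_\sigma$ after it.
In case 1, the input to each segment is independent of $\sigma$.
Each difference is traceless, so every later fiducial gate contracts its trace norm by $1-\eta$.
The triangle inequality in $L^2(\sigma)$ gives
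\begin{equation}
\mathbb E_\sigma|p^w_0(\s^1_\sigma)-p^w_0(\s^0_\sigma)|^2\le\zeta^2/\eta^2 .
\end{equation}
All outcome probabilities lie in $[\eta/2,1-\eta/2]$.
The relative entropy of one run is therefore at most $4/\eta$ times the squared difference.
In both cases, the distribution of the chosen words under $\s^0_\sigma$ is independent of $\sigma$.
By the chain rule, the relative entropy of the record under $\s^0_\sigma$ with respect to that under $\s^1_\sigma$ has average at most $4N\zeta^2/\eta^3$.
By Pinsker's inequality it is at least $2/9$ for every $\sigma$. $\square$

\subsection{The leaky counter}

The basis states are the counter values $0,\dots,2^t$.
Let $\sigma_1,\dots,\sigma_{2^t}$ be independent and uniform in $\{1,\dots,k\}$.
Put
\begin{equation}
\xi=\frac8{n^2},\qquad \gamma_j=\tfrac12(2n)^{-j}\quad(1\le j\le t),\qquad \gamma_{t+1}=\tfrac12(2n)^{-t-2}.
\end{equation}
The working gate $g\in\{1,\dots,k\}$ of $\s^1_\sigma$ performs the following steps, with independent coins.
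\begin{enumerate}
\item For $j=1,\dots,t+1$: with probability $\gamma_j$, measure the counter and round it down to a multiple of $2^j$. We call this an \emph{erasure of level $j$}.
\item With probability $\xi$, measure the counter. If its value $i$ satisfies $i<2^t$ and $g=\sigma_{i+1}$, increase it by one.
\end{enumerate}
The model $\sref=\s^0$ is the same, except that the counter is never increased.
The probability that any coin fires is at most $2/n$.
The working gates are thus within diamond distance $4/n$ of the identity, and each $\mathcal F_b$ is within $2\eta$ of a unitary.

\begin{lemma}\label{lem:open}
For every $\sigma$ and every $L\ge(2n)^{t+2}$, we have $\Err_L(\s^1_\sigma,\s^0)>1$.
\end{lemma}

\noindent\textbf{Proof} (Lemma~\ref{lem:open}):
Let $I=(b,b+2^j]\subset(0,2^t]$, with $b$ a multiple of $2^j$.
We construct a word $w_I$ of length $(2n)^j$ and an event $\mathcal E_I$ with three properties.
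The event has probability at least $\xi$.
It depends only on the increment coins and the erasure coins of level at most $j$ during $w_I$.
On $\mathcal E_I$, if the counter starts at $b$ or above and no erasure of level above $j$ occurs, it ends at $b+2^j$ or above.

For $j=0$, take $w_I=\sigma_{b+1}$, and let $\mathcal E_I$ be the event that the increment coin fires.
For $j\ge1$, let $I'$ and $I''$ be the lower and upper halves of $I$, and take $w_I=(w_{I'})^n(w_{I''})^n$.
Let $\mathcal E_I$ be the event that no erasure of level $j$ occurs, that $\mathcal E_{I'}$ occurs in one of the first $n$ blocks, and that $\mathcal E_{I''}$ occurs in one of the last $n$ blocks.
Erasures of level below $j$ cannot take the counter below a multiple of $2^{j-1}$, so the third property holds.
The three conditions defining $\mathcal E_I$ are independent, and $n\xi\le1$.
Hence
\begin{equation}
\Pr[\mathcal E_I]\ge\big(1-(2n)^j\gamma_j\big)\big(1-(1-\xi)^n\big)^2\ge\tfrac12(n\xi/2)^2=\xi .
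\end{equation}

Now repeat $w_{(0,2^t]}$ a total of $n^2$ times.
The length is $(2n)^{t+2}/4$, so with probability at least $7/8$ there is no erasure of level $t+1$.
The counter ends at $2^t$ with probability at least $\frac78(1-e^{-8})>0.87$.
In $\s^0$ it stays at $0$.
The outcome distributions therefore differ by more than $2(1-\eta)\cdot0.87>1$. $\square$

\begin{lemma}\label{lem:hidden}
Assumption 1 of Lemma~\ref{lem:test} holds with $\zeta=2^t/n+(64/\sqrt k)^{2^t}$.
\end{lemma}

\noindent\textbf{Proof} (Lemma~\ref{lem:hidden}):
Run the two devices on $v$ with the same coins.
If no coin fires, the outputs agree.
Otherwise the first coin that fires measures the counter, with the same law in both devices.
It therefore suffices to fix a common initial value and to bound, in $L^2(\sigma)$, the probability that the final values differ.
Rounding is monotone, so the counter of $\s^0$ never exceeds that of $\s^1_\sigma$.
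Below, ``the counter'' means that of $\s^1_\sigma$.

For $i\ge1$, let $2^{\nu(i)}$ be the largest power of two dividing $i$.
We use the following fact.
\begin{quote}
$(*)$ If the counter is at least $i$ throughout a period and equals $i$ at its end, then no erasure of level above $\nu(i)$ occurs in that period.
\end{quote}
Indeed, after such an erasure the counter would be a multiple of $2^{\nu(i)+1}$, and hence at least $i'=i+2^{\nu(i)}$.
The number $i'$ is itself a multiple of $2^{\nu(i)+1}$.
Any erasure that takes the counter below $i'$ thus lands on a smaller multiple of $2^{\nu(i)+1}$, which is below $i$.
So the counter could not return to $i$.

Let $a$ be the least value that the counter takes, including values within a gate, and let $b$ be its final value.
If $a=b=0$, both counters end at $0$.
If $a=b\ge1$, then by $(*)$ the counter of $\s^0$ also stays at $a$ or above, and the final values again agree.
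Suppose therefore that $a<b$.
For $a<i\le b$, let $T_i$ be the position of the last gate at which the counter steps from $i-1$ to $i$.
Put $T_a=0$ and $T_{b+1}=|v|$.
Then $T_a<\dots<T_b\le T_{b+1}$, and the counter stays at $i$ or above after $T_i$.
Two conditions follow, the second by $(*)$.
\begin{itemize}
\item[(I$_i$)] For $a<i\le b$, the gate at $T_i$ is $\sigma_i$ and its increment coin fires.
\item[(S$_i$)] For $a\le i\le b$ and $i\ge1$, no erasure of level $\nu(i)+1$ occurs in the gates $T_i+1,\dots,T_{i+1}$.
\end{itemize}

If $a\ge1$ and $\nu(a)\le\nu(b)$, then $b\ge a+2^{\nu(a)}$.
Otherwise $a\le b-2^{\nu(b)}$.
A discrepancy therefore implies one of the following events, which we regard as conditions on the coins and on $\sigma$ alone.
\begin{itemize}
\item $\mathcal A_a$, for $1\le a<2^t$: there are times $0=T_a<\dots<T_{a+2^{\nu(a)}}\le|v|$ satisfying (S$_i$) and (I$_{i+1}$) for $a\le i<a+2^{\nu(a)}$.
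\item $\mathcal B_b$, for $1\le b\le2^t$: there are times $T_{b-2^{\nu(b)}+1}<\dots<T_b\le T_{b+1}=|v|$ satisfying (S$_i$) and (I$_i$) for $b-2^{\nu(b)}<i\le b$.
\end{itemize}

Consider one such event, and put $j=\nu(a)$ or $j=\nu(b)$, respectively.
Its times are determined by $2^j$ gaps $T_{i+1}-T_i$.
The corresponding values $\nu(i)$ form the same multiset as $\nu(1),\dots,\nu(2^j)$.
All coins involved are distinct, and $\sum_{l\ge0}(1-\gamma)^l=1/\gamma$.
A union bound over the gaps shows that, for every $\sigma$, the event has probability at most
\begin{equation}
\pi_j=\prod_{i=1}^{2^j}\frac\xi{\gamma_{\nu(i)+1}} .
\end{equation}
Each choice of times also prescribes $2^j$ distinct coordinates of $\sigma$.
The average of the probability over $\sigma$ is therefore at most $k^{-2^j}\pi_j$.
Multiplying the two bounds shows that its $L^2(\sigma)$ norm is at most $k^{-2^j/2}\pi_j$.

The numbers $r_j=\gamma_{j+1}\pi_j$ satisfy $r_0=\xi$ and $r_j=r_{j-1}^2/\gamma_j$.
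By induction, $r_j=\frac12\,64^{2^j}(2n)^{-j-2}$ for $j\le t$.
Thus $\pi_j=64^{2^j}/(2n)$ for $j<t$, and $\pi_t=64^{2^t}$.
Since $\sqrt k\ge64$, each of the fewer than $2^{t+1}$ events with $j<t$ contributes at most $1/(2n)$.
The remaining event, $\mathcal B_{2^t}$, contributes at most $(64/\sqrt k)^{2^t}$. $\square$

\medskip\noindent\textbf{Proof} (Theorem~\ref{thm:lower}):
By Lemma~\ref{lem:open}, a validation protocol accepts $\s^0$ and rejects every $\s^1_\sigma$, each with probability at least $2/3$.
Lemmas~\ref{lem:test} and \ref{lem:hidden} apply, with $\zeta^2\le4\max\{4^t/n^2,(4096/k)^{2^t}\}$.
This gives Eq.~(\ref{eq:lower}). $\square$

\section{Proof of Theorem 4}\label{app:fixed}

We use the operations (\ref{eq:kit}) with $\eta=1/4$, and two further facts.
First, $\mathrm{SU}(m+1)$ has a finite subset $\mathcal U$ such that every element is within $\epsilon$ of a product of $O(\ln(1/\epsilon))$ members of $\mathcal U$ \cite{HRC}.
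Second, for a Haar-random unit vector $\psi\in\mathbb C^{m+1}$ and any unit vectors $\varphi_i$, H\"older's inequality gives
\begin{equation}\label{eq:haar}
\mathbb E\prod_{i=1}^J|\langle\psi|\varphi_i\rangle|^2\le\mathbb E|\langle\psi|0\rangle|^{2J}=\binom{J+m}m^{-1}.
\end{equation}

\subsection{Proof of part 1}

Take $m=2$ and the space $\mathbb C^3\oplus\mathbb C|3\rangle$.
The working gates are the unitaries $V\oplus1$ with $V\in\mathcal U$, and the filter
\begin{equation}
X\mapsto f|0\rangle\langle0|+(\Tr X-f)|3\rangle\langle3|,\qquad f=(1-\gamma)\langle\psi|X|\psi\rangle .
\end{equation}
For every $\psi$, some word $u$ of length $O(\ln L)$ maps $|0\rangle$ to a vector whose squared overlap with $\psi$ is at least $1-1/(10L)$.
Choose $J_0=\Theta(L/\ln L)$, independent of $\psi$, so that $J_0$ repetitions of ``$u$, filter'' have length at most $L$.
Let $\s^0_\psi$ have $\gamma=0$, and let $\s^1_\psi$ have $\gamma=1/J_0$.
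After these repetitions, the population of $|0\rangle$ is at least $0.9$ in the first set and at most $1/e$ in the second.
Hence $\Err_L(\s^0_\psi,\s^1_\psi)>1/5$, and an estimation protocol distinguishes the two sets.

Consider a word in the working gates with $J$ filters.
If $J=0$, then $Y=0$.
Otherwise $Y\le(J/J_0)\prod_{i=2}^J|\langle\psi|\varphi_i\rangle|^2$ for every input.
Here $\varphi_i$ is the image of $|0\rangle$ under the unitaries between filters $i-1$ and $i$.
By Eq.~(\ref{eq:haar}), $\mathbb E\sup_\omega Y^2\le(J/J_0)^2\binom{2J}2^{-1}\le J_0^{-2}$.
Case 2 of Lemma~\ref{lem:test} gives $N=\Omega(J_0^2)$. $\square$

\subsection{Proof of part 2}

We hide $\psi$ by repeating an attempt until a rare event ends it, a device due to Freivalds \cite{Freivalds}.
The space is the direct sum of an active sector $\mathbb C^{m+1}\otimes\mathbb C^{m+1}$ and four states called idle, dead, yes, and no.
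The active sector holds a register and a counter with values $0,\dots,m$.
The initial state is idle.
We call the active sector and dead \emph{live}, and we call yes and no \emph{halted}.
Let $n\ge2$ be an integer and $\varrho=n^{-m}$.

Each working gate of $\s^1_\psi$ first measures which of the five sectors is occupied.
It then acts as follows, leaving sectors that are not mentioned unchanged.
\begin{itemize}
\item Each $V\in\mathcal U$ acts on the register.
\item \emph{Start} maps idle and all live states to the active state $|0\rangle|0\rangle$.
\item \emph{Filter} sends a live state to idle with probability $1-\varrho$. Otherwise, in the active sector, it tests whether the register is $\psi$. On failure the state becomes dead. On success the register is reset to $|0\rangle$, and the counter is measured and increased with probability $1/n$, up to $m$.
\item \emph{Stop} maps active states with counter value $m$ to yes, and all other live states to no.
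\end{itemize}
In $\sref=\s^0$, the test always fails.

Consider a word in the working gates.
The coarse history (idle, live, or halted) has the same law in both devices and does not depend on $\psi$.
Given this history, the outputs can differ in only three cases.
In the first, the final state is live and has survived a filter since the last start, or since the beginning.
In the second, the system survives a filter and halts before any start.
Each of these cases has probability at most $\varrho$.
In the third, it halts after a start followed by $J$ filters, for some $J\ge0$.
Then $\s^0$ gives no, while $\s^1_\psi$ gives yes with probability at most $\binom Jmn^{-m}\prod_{i=1}^J|\langle\psi|\varphi_i\rangle|^2$, where the $\varphi_i$ are fixed by the word.
By Eq.~(\ref{eq:haar}), this has average at most $n^{-m}$.
Hence $\mathbb EY^2\le\mathbb EY\le3n^{-m}$.

Now put $J=4mn$.
Choose a word $u$ of length $O(\ln n)$ that prepares $\psi$ with squared overlap at least $1-1/(10J)$.
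The attempt ``start, $(u,\text{filter})^J$, stop'' halts with probability $\varrho^J$.
Given that it halts, all tests succeed with probability at least $0.9$.
The counter then reaches $m$ with probability at least $5/9$, by Chebyshev's inequality.
After $3\varrho^{-J}$ attempts, $\s^1_\psi$ is in the state yes with probability at least $0.47$, and $\s^0$ never is.
Appending the fiducial gate for yes gives outcome distributions that differ by at least $2(1-\eta)^2\cdot0.47>1/5$.

For fixed $m$, this word has length $\exp(O(n\ln n))$.
This is at most $L$ for some $n=\Theta(\ln L/\ln\ln L)$.
The size of the setting depends only on $m$, and case 1 of Lemma~\ref{lem:test} gives $N=\Omega(n^m)$. $\square$

\begin{thebibliography}{99}
\bibitem{Merkel} S. T. Merkel \emph{et al.}, Self-consistent quantum process tomography, Phys. Rev. A \textbf{87}, 062119 (2013).
\bibitem{BK} R. Blume-Kohout \emph{et al.}, Robust, self-consistent, closed-form tomography of quantum logic gates on a trapped ion qubit, arXiv:1310.4492.
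\bibitem{SIT} T. Sugiyama, S. Imori, and F. Tanaka, Reliable characterization for improving and validating accurate quantum operations, arXiv:1806.02696.
\bibitem{HFP} H.-Y. Huang, S. T. Flammia, and J. Preskill, Foundations for learning from noisy quantum experiments, arXiv:2204.13691, Theorems 3 and 4.
\bibitem{KLY} S. Kimmel, G. H. Low, and T. J. Yoder, Robust calibration of a universal single-qubit gate set via robust phase estimation, Phys. Rev. A \textbf{92}, 062315 (2015).
\bibitem{GST} E. Nielsen, J. K. Gamble, K. Rudinger, T. Scholten, K. Young, and R. Blume-Kohout, Gate set tomography, Quantum \textbf{5}, 557 (2021).
\bibitem{Ostrove} C. Ostrove, K. Rudinger, S. Seritan, K. Young, and R. Blume-Kohout, Near-minimal gate set tomography experiment designs, arXiv:2308.08781.
\bibitem{RLT} T. Sugiyama, Robust Lindbladian tomography for cyclic quantum gates, arXiv:2503.12304.
\bibitem{FOGI} J. Gonzalez de Mendoza \emph{et al.}, A gauge-invariant theory of small Markovian errors in quantum gate sets, arXiv:2608.14891.
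\bibitem{Miller} A. Miller \emph{et al.}, Scalable linearized gate set tomography, arXiv:2605.11158.
\bibitem{vanDam} W. van Dam, F. Magniez, M. Mosca, and M. Santha, Self-testing of universal and fault-tolerant sets of quantum gates, arXiv:quant-ph/9904108.
\bibitem{Miklin} N. Miklin \emph{et al.}, Sound and efficient certification of high-quality qubit operations: theory and experiment, arXiv:2608.17005.
\bibitem{CL} E. Chattopadhyay and J.-J. Liao, Recursive error reduction for regular branching programs, arXiv:2309.04551.
\bibitem{AK} B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, J. Comput. Syst. Sci. \textbf{74}, 97 (2008).
\bibitem{HRC} A. W. Harrow, B. Recht, and I. L. Chuang, Efficient discrete approximations of quantum gates, J. Math. Phys. \textbf{43}, 4445 (2002).
\bibitem{Freivalds} R. Freivalds, Probabilistic two-way machines, in \emph{Mathematical Foundations of Computer Science}, Lecture Notes in Computer Science \textbf{118}, 33 (1981).
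\end{thebibliography}

\end{document}
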